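# A SHORT PROOF OF LOCAL CONVERGENCE FOR INEXACT NEWTON METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Morini's theorem on the local linear convergence, in an arbitrary norm, of inexact Newton and modified inexact Newton methods with scaled residual control. As in the original theorem, the Jacobian is nonsingular at the root and satisfies an affine invariant Lipschitz condition, and the forcing terms are restricted by the condition numbers of the scaled matrices. All the original constants are retained, and the argument also yields the companion theorem on Newton-like methods. An example in $\mathbb R^2$ with the 1-norm shows that the convergence condition for the modified method is sharp when arbitrary norms are allowed.

*Mathematics Subject Classification.* Primary 65H10.

*Key words and phrases.* Nonlinear systems, inexact Newton methods, scaled residual control, radius of convergence.

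## 1. INTRODUCTION

Let $F$ map an open subset of $\mathbb R^N$ into $\mathbb R^N$, let $F'$ be its Jacobian, and suppose that a solution $x^*$ of

$$F(x)=0 \tag{1}$$

is sought. An inexact method with scaled residual control starts from a point $x_0$ and proceeds as follows:

*For $k=0,1,2,\dots$, choose a step $s_k$ such that*

$$B_ks_k=-F(x_k)+r_k,\qquad \|P_kr_k\|\le\theta_k\|P_kF(x_k)\|, \tag{2}$$

*and put $x_{k+1}=x_k+s_k$.*

The scaling matrices $P_k$ are invertible and the forcing terms $\theta_k$ are nonnegative. The choice $B_k=F'(x_k)$ is the inexact Newton method, and $B_k=F'(x_0)$ is the modified inexact Newton method. An approximation $B_k=B(x_k)$ of $F'(x_k)$ gives an inexact Newton-like method.

For $P_k=I$, local linear convergence of the inexact Newton method was established in [2], in a norm depending on $F'(x^*)$. In [3] inexactness was measured by the relative error of the step, which corresponds to $P_k=F'(x_k)^{-1}$. General scalings were treated by Morini [1]. Her main result, [1, Theorem 3.1], assumes an affine invariant Lipschitz condition and a bound on $\theta_k\operatorname{cond}(P_kB_k)$. It gives explicit conditions under which the inexact Newton and modified methods converge linearly in any prescribed norm. Extensions to weaker Lipschitz conditions appear in [4] and [5].

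In this paper we prove Morini's theorem, with its hypotheses and constants, from the triangle inequality and the fundamental theorem of calculus. Everything is referred to the point $z$ that an exact solution of the linear system would produce. The residual control compares the distances of $x_{k+1}$ and $x_k$ from $z$, so $F$ is needed only to bound $\|z-x^*\|$. A single invariant ball then settles both methods. We also deduce the Newton-like theorem of [1], and exhibit a two-dimensional problem on which our error estimate for the modified method is an equality at every step.

## 2. PRELIMINARIES

We fix a norm on $\mathbb R^N$ and use the induced norm for matrices. We write

$$\operatorname{cond}(M)=\|M\|\,\|M^{-1}\|,\qquad S(x^*,\omega)=\{x:\|x-x^*\|\le\omega\},$$

and, for the process (2),

$$e_k=\|x_k-x^*\|,\qquad \nu_k=\theta_k\operatorname{cond}(P_kB_k).$$

The process is *well defined* if, whichever admissible steps are chosen, each $x_k$ lies in the domain of $F$ and each $B_k$ is invertible. An admissible step then always exists, since one may take $r_k=0$. Convergence is *Q-linear* if $e_{k+1}\le q\,e_k$ for some $q<1$ and all large $k$ (see [6]).

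The proof in [1] rests on three lemmata, taken from [7], [8] and [9], which serve to estimate the matrices $F'(x)^{-1}(F'(y)-F'(x))$ and their integrals. It expands $F$ twice, once for the linearization error and once for the residual. It then verifies a geometric majorant by a separate induction for each method. The analysis in [5] passes through a scalar majorant function and a sequence of lemmata relating it to $F$. Its main theorem does not include the condition of [1] for the modified method.

The proof below estimates one vector, expands $F$ once and has one induction. Its ingredients have the following precedents.

- Measuring an inexact step against the exact one is the viewpoint of [3].
- Bounding the exact Newton step through the error of the exact iterate occurs in [5, Lemma 12].
- Inequality (6) below is the elementary half of Banach's perturbation lemma, and the integral in (7) is the one estimated in [9].
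- The separate treatment of the first step is already present in [1].

None of these works is needed to check the proofs.

## 3. CONVERGENCE UNDER SCALED RESIDUAL CONTROL

We make the following assumptions on $F$:

- (i) $F$ is continuously differentiable on an open set containing $S(x^*,\omega)$;
- (ii) $F(x^*)=0$ and $F'(x^*)$ is invertible;
- (iii) $\|F'(x^*)^{-1}(F'(y)-F'(x))\|\le\Lambda^*\|y-x\|$ for all $x,y\in S(x^*,\omega)$.

These are the assumptions of [1], except that uniqueness of the root is not required. Fix any $\sigma$ with $0<\sigma\le\omega$ and $\Lambda^*\sigma<1$, and set

$$S=S(x^*,\sigma),\qquad \Lambda=\frac{\Lambda^*}{1-\Lambda^*\sigma}.$$

**Theorem 3.1** (cf. [1, Theorem 3.1]). *Assume* (i)–(iii). *Let $x_0\in S$, $e_0\le\delta$, $\nu_k\le\nu$ for all $k$, and $\mu=\frac{\Lambda}{2}\delta(1+\nu)$. Consider* (2) *with $B_k=F'(y_k)$ in either of the following cases:*

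- (a) *$y_k=x_k$ for all $k$, and $c=0$;*
- (b) *$y_k=x_0$ for all $k$, and $c=2\mu$.*

*If*

$$\alpha=\mu(\mu+\nu)+c+\nu<1, \tag{3}$$

*then the process is well defined, $x_k\to x^*$, and*

$$e_1\le(\mu+\nu)e_0,\qquad e_{k+1}\le\alpha e_k\quad(k\ge1). \tag{4}$$

*If moreover $\nu_k\le\bar\nu<\nu$ for all $k$, then for all large $k$*

$$e_{k+1}\le(c+\nu)e_k. \tag{5}$$

In the two cases, (3) is condition (11) or (12) of [1], and (5) is estimate (13) or (14) of [1].

*Proof.* Translate so that $x^*=0$. For $y\in S$ and $w\in\mathbb R^N$, (iii) and the triangle inequality give

$$\|F'(0)^{-1}F'(y)w\|\ge(1-\Lambda^*\sigma)\|w\|, \tag{6}$$

so $F'(y)$ is invertible.

*One step.* Suppose $x_k,y_k\in S$, and let $z=x_k-B_k^{-1}F(x_k)$. Then

$$B_kz=F'(y_k)x_k-F(x_k)=\int_0^1\big(F'(y_k)-F'(tx_k)\big)x_k\,dt .$$

Multiplying by $F'(0)^{-1}$ and using (6) and (iii), we get

$$\|z\|\le\Lambda e_k\int_0^1\|y_k-tx_k\|\,dt. \tag{7}$$

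Since $r_k=B_k(x_{k+1}-z)$ and $F(x_k)=B_k(x_k-z)$, the control in (2) reads $\|P_kB_k(x_{k+1}-z)\|\le\theta_k\|P_kB_k(x_k-z)\|$. Hence

$$\|x_{k+1}-z\|\le\nu_k\|x_k-z\|, \tag{8}$$

and so $e_{k+1}\le\nu_ke_k+(1+\nu)\|z\|$. The integral in (7) equals $e_k/2$ if $y_k=x_k$, and is at most $\delta+e_k/2$ if $y_k=x_0$. With $a=\frac\Lambda2(1+\nu)$, so that $\mu=a\delta$, we obtain

$$e_{k+1}\le(\nu_k+c+ae_k)\,e_k. \tag{9}$$

For $k=0$ the term $c$ may be omitted, because $y_0=x_0$.

*Iteration.* We have $\mu+\nu<1$, since otherwise $\alpha\ge\mu+\nu\ge1$. By (9), $e_1\le(\mu+\nu)e_0$. Whenever $e_k\le(\mu+\nu)e_0$, we have $x_k\in S$ and $ae_k\le\mu(\mu+\nu)$, so (9) gives $e_{k+1}\le\alpha e_k\le(\mu+\nu)e_0$. By induction the process is well defined and (4) holds, whence $e_k\to0$. Finally, if $\nu_k\le\bar\nu<\nu$, then eventually $ae_k\le\nu-\bar\nu$, and (9) gives (5). $\square$

In case (b) the proof uses only that $y_0=x_0$, $y_k\in S$ and $\|y_k-x^*\|\le\delta$. The same conclusions therefore hold if the Jacobian is re-evaluated at arbitrary times, that is, if each $y_k$ is any one of $x_0,\dots,x_k$.

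If $0<\delta\le\omega$ and $\Lambda^*\delta<1$, we may choose $\sigma=\delta$. For $0\le\nu<1$, condition (3) then becomes

$$\Lambda^*\delta<\frac{2(1-\nu)}{3-\nu}\quad\text{in case (a)},\qquad \Lambda^*\delta<\frac{\sqrt{\nu^2+8}-2-\nu}{\sqrt{\nu^2+8}-1}\quad\text{in case (b)}.$$

The first bound agrees with [5, Theorem 5]. For $\nu=0$ both reduce to the radii of [10], and the first is then known to be sharp. The next example shows that the second is sharp for every $\nu\in[0,1)$. We are not aware of an earlier example of this kind.

**Proposition 3.1.** *Give $\mathbb R^2$ the norm $\|(u,v)\|=|u|+|v|$, and let*

$$F(u,v)=\Big(u,\ v-uv+\tfrac12u^2+\tfrac12v|v|\Big).$$

*Then* (i)–(iii) *hold with $x^*=0$, $\Lambda^*=1$ and any $\omega$. Let $0\le\nu<1$ and $0<\sigma=\delta<1$, and take*

$$x_0=(\delta,0),\qquad B_k=F'(x_0),\qquad P_k=B_k^{-1},\qquad \theta_k=\nu .$$

*With $a=\frac\Lambda2(1+\nu)$ and $\mu=a\delta$, there are admissible steps for which*

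$$e_1=(\mu+\nu)\delta,\qquad e_{k+1}=(\nu+2\mu+ae_k)e_k\quad(k\ge1). \tag{10}$$

*If $\mu(\mu+\nu)+2\mu+\nu\ge1$, these iterates do not converge to $x^*$.*

*Proof.* We have

$$F'(u,v)=\begin{pmatrix}1&0\\ u-v&1-u+|v|\end{pmatrix}.$$

Thus $F'(0)=I$. The first row is constant and both entries of the second row are 1-Lipschitz. Since the matrix norm is the largest absolute column sum, (iii) holds with $\Lambda^*=1$, and $\Lambda=1/(1-\delta)$.

Let $z_k=x_k-B_k^{-1}F(x_k)$. Direct calculation gives

$$z_0=\big(0,\tfrac12\Lambda\delta^2\big),\qquad z_k=-\Lambda\big(\delta+\tfrac12e_k\big)x_k\quad\text{if } x_k \text{ lies on the } v\text{-axis}.$$

As $P_kB_k=I$, the control in (2) is exactly $\|x_{k+1}-z_k\|\le\nu\|x_k-z_k\|$. Obtain $x_{k+1}$ by moving from $z_k$ a distance $\nu\|x_k-z_k\|$ directly away from the origin. Then $x_k$ is a nonzero point of the $v$-axis for all $k\ge1$, and $\|x_k-z_k\|=e_k+\|z_k\|$ for all $k\ge0$. Hence $e_{k+1}=\nu e_k+(1+\nu)\|z_k\|$, which is (10).

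Finally, $\nu+2\mu+ae_1=\mu(\mu+\nu)+2\mu+\nu$. If this number is at least 1, then (10) gives $e_k\ge e_1>0$ for all $k\ge1$. $\square$

The example also explains why the first step is singled out. The same rule, with the same matrix $F'(x_0)$, sends $(0,\delta)$ to a point of norm $(3\mu+\nu)\delta$. This can exceed $\delta$ even when (3) holds, for instance if $\nu=0$ and $\mu=2/5$. So the ball $S(x^*,\delta)$ need not be invariant under the modified iteration.

Newton-like methods require only one further estimate.

**Theorem 3.2** (cf. [1, Theorem 3.2]). *Assume* (i)–(iii). *For each $x\in S$ let $B(x)$ be an invertible matrix with*

$$\|B(x)^{-1}F'(x)-I\|\le\tau_1,\qquad \|B(x)^{-1}F'(x)\|\le\tau_2 .$$

*Consider* (2) *with $B_k=B(x_k)$, $x_0\in S$, $e_0\le\delta$ and $\nu_k\le\bar\nu<\nu$ for all $k$. Put $\beta=\tau_1+\nu\tau_2$ and $\rho=\frac\Lambda2\delta(1+\nu)\tau_2$. If*

$$\rho(\rho+\beta)+\beta<1,$$

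*then the process is well defined, $x_k\to x^*$, and $e_{k+1}\le\beta e_k$ for all large $k$.*

*Proof.* Again take $x^*=0$ and $a=\frac\Lambda2(1+\nu)$, and suppose $x_k\in S$. By (7) with $y_k=x_k$, the Newton iterate $w=x_k-F'(x_k)^{-1}F(x_k)$ satisfies $\|w\|\le\frac\Lambda2e_k^2$. With $C=B_k^{-1}F'(x_k)$, the point $z=x_k-B_k^{-1}F(x_k)$ satisfies

$$z=(I-C)x_k+Cw,\qquad x_k-z=C(x_k-w).$$

Inequality (8) holds for any invertible $B_k$, so

$$e_{k+1}\le\|z\|+\nu_k\|x_k-z\|\le(\tau_1+\nu_k\tau_2)e_k+(1+\nu)\tau_2\|w\|\le(\tau_1+\nu_k\tau_2+a\tau_2e_k)\,e_k .$$

This is (9) with $c=0$ and with $\nu_k$, $a$ replaced by $\tau_1+\nu_k\tau_2$, $a\tau_2$. Since $C$ is invertible, $\tau_2>0$, and so $\tau_1+\bar\nu\tau_2<\beta$. The last paragraph of the proof of Theorem 3.1 now applies with $\rho$, $\beta$, $\tau_1+\bar\nu\tau_2$ in place of $\mu$, $\nu$, $\bar\nu$. $\square$

For the natural scaling $P_k=B_k^{-1}$ we have $\nu_k=\theta_k$, and we recover [1, Corollary 3.1].

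**Corollary 3.1.** *Assume* (i)–(iii), *let $P_k=B_k^{-1}$, and suppose $\sup_k\theta_k<1$. Then the inexact Newton and modified inexact Newton methods converge Q-linearly to $x^*$ from every $x_0$ sufficiently close to $x^*$.*

*Proof.* Take $\nu=\sup_k\theta_k$. In both cases of Theorem 3.1, $\alpha\to\nu<1$ as $\delta\to0$. Hence (3) holds for small $\delta$, and (4) applies. $\square$
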